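# Clipped Soft Planning: Under a KL Penalty, the Clipping Threshold Replaces the Horizon in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Xu (2026) showed that clipping the next-state value at a threshold $\lambda$ solves a total-variation regularized robust MDP, and analyzed the tabular case. We ask what robust control costs when the state space is arbitrarily large and no function class is given. We assume a fail state, $A$ actions, and a simulator that can be restarted from visited states. As in soft Q-learning, the policy pays a KL penalty of temperature $\tau\le1$ toward a reference policy. For horizon $H$ and accuracy $\varepsilon\le\tau/4$, put $B=\min\{1+\lambda,H\}/\tau$ and $k=B+\log_2\log_2(\tau/\varepsilon)$.

We give a planner that estimates the optimal value and acts $\varepsilon$-optimally with $(2AHB)^{O(k)}(\tau/\varepsilon)^{O(1)}$ operations per decision. For fixed $\lambda,\tau,\varepsilon$ this is polynomial in the horizon, whereas removing either the clip or the penalty makes the problem exponentially hard. Conversely, for $\lambda\ge1$, small $\varepsilon/\tau$ and large $H$, estimating the optimal value takes $H^{\Omega(\min\{k,\log H\})}$ queries. The exponent $k$ is therefore optimal up to a constant factor whenever $k=O(\log H)$.

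## 1. Introduction

Sparse sampling (Kearns et al., 2002) plans in a Markov decision process (MDP) at a cost that does not depend on the number of states. It needs a simulator and no approximation architecture. Its weakness is that it nests one Monte Carlo average per time step, so the horizon $H$ sits in the exponent of its cost.

This paper studies the same task for the recursion

$$Q^\star_h(s,a)=r_h(s,a)+\mathbb E_{s'\sim P^0_h(\cdot|s,a)}\big[V^\star_{h+1}(s')\big]_\lambda,\qquad V^\star_h(s)=\tau\ln\sum_a\pi^0_h(a|s)\,e^{Q^\star_h(s,a)/\tau}.\tag{1.1}$$

The first equation is the clipped backup of Liu & Xu (2026). They interpret it as an adversary that changes the dynamics at a price of $\lambda$ per unit of total variation (TV). The second is the soft maximum of KL-regularized reinforcement learning (RL), with reference policy $\pi^0$. Liu & Xu suggest inserting the clip into soft methods, and they leave guarantees beyond the tabular setting open.

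They also observe that clipping shrinks the range of the value to $\Lambda=\min\{1+\lambda,H\}$. In their regret bounds this saves a polynomial factor. We show that on large state spaces, with a simulator, the saving is exponential. Our contributions are as follows, with $B=\Lambda/\tau$ and $k=B+\log_2\log_2(\tau/\varepsilon)$.

- **Robust control without function approximation.** Given a fail state, we solve (1.1) at any queried state with $(2AHB)^{O(k)}(\tau/\varepsilon)^{O(1)}$ operations (Theorem 4.1). The planner also competes, in the unpenalized objective of Liu & Xu, with all Markov policies within a given KL budget of $\pi^0$ (Corollary 4.2).

- **A matching exponent.** For $\lambda\ge1$, $\varepsilon\le2^{-20}\tau$ and large $H$, estimating $V^\star$ takes $H^{\Omega(\min\{k,\log H\})}$ queries (Theorem 4.3). Both terms of $k$ are needed. In particular, no estimator is polynomial in $H$ and $1/\varepsilon$ jointly, even when $\lambda=\tau=1$.

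- **An explanation of the exponent.** Robust soft policy iteration reaches accuracy $\varepsilon$ in $O(k)$ iterations, however long the horizon (Proposition 3.2). We implement each iteration at polynomial overhead. The lower bound shows that, for $k=O(\log H)$, no algorithm can avoid compounding such overheads $\Omega(k)$ times.

**Notations.** We write $[v]_\lambda=\min\{v,\lambda\}$, $v_+=\max\{v,0\}$ and $\mathbb P_hf(s,a)=\mathbb E_{s'\sim P^0_h(\cdot|s,a)}f(s')$. The letter $C$ denotes absolute constants that may change between occurrences. The *mean error* of an estimate is its expected absolute error. A simulator call, a random draw, and a real arithmetic operation (including $\exp$ and $\ln$) each count as one operation.

## 2. Related Work

**Regularized robust MDPs.** Penalizing the adversary's change of dynamics was studied by Yang et al. (2023), Panaganti et al. (2024) and Tang et al. (2025). The last of these obtained the clipped form of the TV backup. Their guarantees assume a table, a linear model, or suitable function classes. We assume none of these, but we do use a restartable simulator and a KL penalty on the policy.

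**Planning independent of the state space.** The closest result is SmoothCruiser (Grill et al., 2019), which estimates entropy-regularized values with $\tilde O(\varepsilon^{-4})$ calls. It treats the discount factor as a constant, and its bound is not polynomial in the effective horizon. Multilevel estimators of nested expectations likewise fix the depth (Syed & Wang, 2023). Laidlaw et al. (2023) obtain bounds exponential in an instance-dependent effective horizon. Our exponent depends only on parameters that the user chooses.

**Soft policy iteration.** The outer loop combines soft policy iteration (Haarnoja et al., 2018; Geist et al., 2019) with the strategy iteration of Hoffman & Karp (1966). Cen et al. (2022) prove linear and locally quadratic convergence without an adversary, with horizon-dependent constants. Our analysis uses an exponential change of variables. That device is familiar from linearly solvable MDPs (Todorov, 2006), quadratic backward equations (Kobylanski, 2000), and convex formulations of robust MDPs (Grand-Clément & Petrik, 2022).

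**Optimal stopping.** Evaluating a policy under the clipped backup is a stopping problem. Goldberg & Chen (2018) solve $T$-step stopping problems to accuracy $\nu$ at cost $e^{O(\nu^{-2})}T^{O(1/\nu)}$ by repeatedly improving a lower bound. We need accuracy below $1/H$ at polynomial cost, so Appendix C proves such an estimator from scratch. It borrows their idea of successive lower bounds, the rent-or-buy principle (Karlin et al., 1994), and Poisson exercise dates (Dupuis & Wang, 2002).

## 3. Preliminary

An episodic regularized robust MDP has a finite state space $\mathcal S$ of any size, $A$ actions, nominal kernels $P^0_h$, rewards $r_h\in[0,1]$ and a regularizer $\lambda>0$. We add a known reference policy $\pi^0$ and a temperature $\tau\in(0,1]$.

At a given $(h,s)$, let $\mathrm{KL}(p)$ be the divergence of an action distribution $p$ from $\pi^0_h(\cdot|s)$. For $q\in\mathbb R^A$, define

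$$\operatorname{sm}(q)=\tau\ln\sum_a\pi^0_h(a|s)e^{q(a)/\tau}=\max_p\{\langle p,q\rangle-\tau\mathrm{KL}(p)\}.\tag{3.1}$$

The maximizer is $\pi[q](a)\propto\pi^0_h(a|s)e^{q(a)/\tau}$. The value of a Markov policy $\pi$ is given by $V^\pi_{H+1}=0$ and

$$Q^\pi_h(s,a)=r_h(s,a)+\inf_{\mu}\big\{\mathbb E_\mu V^\pi_{h+1}+\lambda D_{\rm TV}(\mu\,\|\,P^0_h(\cdot|s,a))\big\},$$

$$V^\pi_h(s)=\langle\pi_h(\cdot|s),Q^\pi_h(s,\cdot)\rangle-\tau\mathrm{KL}(\pi_h(\cdot|s)),$$

where $\mu$ ranges over all distributions on $\mathcal S$. Deleting the KL term gives the objective of Liu & Xu, which we denote by $V^{\pi,\lambda}$.

A simulator call at $(h,s,a)$ returns $r_h(s,a)$ and an independent draw from $P^0_h(\cdot|s,a)$. Our planner calls it only at its input state and at states it has generated.

### 3.1. What Does the Planner Compute?

**Assumption 3.1** (Fail state). Some state is absorbing and pays zero reward under every action and at every step.

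Proposition 3.4 of Liu & Xu (2026) states that, for $V:\mathcal S\to[0,H]$,

$$\inf_\mu\{\mathbb E_\mu V+\lambda D_{\rm TV}(\mu\|\mu^0)\}=\mathbb E_{\mu^0}[V]_{\lambda+\min V}.$$

Under Assumption 3.1, backward induction shows that the optimal value has minimum zero. It therefore satisfies (1.1), and $V^\star$ and $Q^\star$ take values in $[0,\Lambda]$.

Raising $\lambda$ above $H$ leaves $V^\star$ unchanged and cannot lower any $V^\pi$. We may thus assume $\lambda\le H$, so that $\lambda\le\Lambda$.

### 3.2. Why Does a Small Range Help?

For functions $L=(L_h)$ with $L_{H+1}=0$, write $Q_L=r_h+\mathbb P_hL_{h+1}$. Call $L$ a *subsolution* if, at every $(h,s)$,

$$0\le L\le[\operatorname{sm}(Q_L)]_\lambda.$$

Backward induction then gives $L\le[V^\star]_\lambda$. We say that $L$ has *gap* $\Delta$ if $[V^\star]_\lambda-L\le\tau\Delta$ everywhere. The zero function is a subsolution with gap $B$.

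Suppose that at each $(h,s)$ we can draw a random estimate $\hat Q$ of $Q_L$. Let $\hat\pi=\pi[\hat Q]$, and evaluate this rule by

$$M_h(s)=\Big[\mathbb E\big(\langle\hat\pi,Q_M\rangle-\tau\mathrm{KL}(\hat\pi)\big)\Big]_\lambda,\qquad M_{H+1}=0.\tag{3.2}$$

**Proposition 3.2.** *Let $L$ be a subsolution with gap $\Delta$, and suppose that $\mathbb E\max_a|\hat Q(a)-Q_L(a)|\le\delta$ at every $(h,s)$. Then $M_+$ is a subsolution with gap*

$$\Delta-1+e^{-\Delta}+4H\delta/\tau.$$

The proof is in Appendix A. With exact evaluation, a large gap falls by almost one per iteration, and a small gap falls to at most $\Delta^2/2$. These two phases produce the two terms of $k$. The horizon affects only the precision required of $\hat Q$.

## 4. Algorithm Design and Main Results

Equation (3.2) is an optimal stopping problem, in which the adversary may end the episode at any time by paying $\lambda$. Lemma C.1 estimates its solution from polynomially many simulated transitions. Each transition needs the current policy, which is computed by a recursive call.

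Set $\Delta_0=\lceil B\rceil$ and

$$\Delta_{j+1}=\begin{cases}\Delta_j-\tfrac12,&\Delta_j\ge1,\\ \Delta_j^2,&\Delta_j\le\tfrac12,\end{cases}\qquad\delta_j=\frac{\tau\min\{1,\Delta_j\}^2}{32H}.$$

Let $J$ be the first index with $\Delta_J\le\varepsilon/(2\tau)$.

**Algorithm 1** Clipped Soft Planning, procedure $\mathrm{EstQ}_j(h,s)$

1. For each action $a$, draw $\lceil(2A\Lambda/\delta_j)^2\rceil$ successors from $P^0_h(\cdot|s,a)$.
2. If $j=0$ or $h=H$, give every successor the score $0$.
3. Otherwise, let $M$ solve (3.2) with $\hat Q$ drawn by fresh calls to $\mathrm{EstQ}_{j-1}$. At each successor $s'$, estimate $M_{h+1}(s')$ to mean error $\delta_j/(2A)$ by Lemma C.1. The score is the positive part of this estimate.
4. For each $a$, return $r_h(s,a)$ plus the average score, projected onto $[0,\Lambda]$.

**Theorem 4.1.** *Let Assumption 3.1 hold, with $\tau\in(0,1]$ and $0<\varepsilon\le\tau/4$. At every $(h,s)$, the procedure $\mathrm{EstQ}_J$ uses at most*

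$$(2AHB)^{Ck}(\tau/\varepsilon)^C$$

*operations and returns $\hat Q$ with $\mathbb E\max_a|\hat Q(a)-Q^\star_h(s,a)|\le\varepsilon$. The Markov policy $\bar\pi$ that calls it afresh at every step and samples from $\pi[\hat Q]$ satisfies $V^{\bar\pi}_h(s)\ge V^\star_h(s)-\varepsilon$ for all $(h,s)$.*

The theorem also applies without an adversary. If the unclipped soft value is known to be at most $\lambda$, the clip never binds. This includes KL-regularized control with a total reward of at most one per episode.

The penalty can also serve purely as a computational device.

**Corollary 4.2.** *Let Assumption 3.1 hold, with $\kappa\ge1$ and $\varepsilon\in(0,1]$. There is a policy $\bar\pi$, computable with $(4AH\Lambda\kappa/\varepsilon)^{C\Lambda\kappa/\varepsilon}$ operations per decision, such that*

$$V_1^{\bar\pi,\lambda}(s)\ge V_1^{\pi,\lambda}(s)-\varepsilon$$

*for every $s$ and every Markov policy $\pi$ with $\mathbb E^{\pi,P^0}\big[\sum_h\mathrm{KL}(\pi_h(\cdot|s_h))\mid s_1=s\big]\le\kappa$.*

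### 4.1. Justification of the Exponent

The usual needle instances (Kearns et al., 2002) show that both the clip and the penalty are needed. Take a binary tree of actions and a uniform reference policy.

- With $\tau=0$ and $\lambda\ge1$, a unit reward hidden at one leaf changes the value by $1$. Finding it takes $\Omega(2^H)$ queries.
- With $\tau\le1$, $H$ even and no clip, hide a run of $H/2$ unit rewards behind one of $2^{H/2}$ leaves. It changes the value by at least $(1-\ln2)H/2$. Finding it takes $\Omega(2^{H/2})$ queries.

With both present, a needle gives only a bound of the form $e^{O(B)}$, which does not grow with $H$. The actual difficulty is much greater.

**Theorem 4.3** (Hardness result). *There are absolute constants $c,H_0>0$ such that the following holds for $H\ge H_0$, $0<\tau\le1\le\lambda$ and $0<\varepsilon\le2^{-20}\tau$. Suppose an algorithm estimates $V_1^\star(s_1)$ to mean error $\varepsilon$ on every instance with two actions, a uniform reference policy and a fail state. Then its worst-case number of simulator calls is at least*

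$$H^{\,c\min\{k,\log H\}}.$$

*This holds even if the transitions are known and any state may be queried.*

Under these hypotheses, if also $2\le A\le H$, $B\le\log H$ and $\varepsilon\ge\tau/H$, the query complexity of value estimation is

$$H^{\Theta\left(\lambda/\tau+\log\log(\tau/\varepsilon)\right)}.$$

The hard instance hides whether a random walk is driven by the agent or by the environment. The two cases have the same law along any single path, but only in the first can the agent tilt the walk. Telling them apart costs a power of $H$. A constant amount of value range, measured in units of $\tau$, pays for one more layer of this construction.

## 5. Conclusions

With a fail state, a simulator and a KL-penalized policy, value clipping makes robust control polynomial in the horizon on arbitrarily large state spaces, for fixed $\lambda,\tau,\varepsilon$. In the range stated above, the degree of the polynomial is of order $\lambda/\tau+\log\log(\tau/\varepsilon)$.

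The result has three limitations. It requires restarts, so it is not an online regret bound. The two bounds do not match when $k$ is much larger than $\log H$. Finally, the constants produced by Appendix C are very large, and Algorithm 1 is not meant for practical use.

## A. Proof of Results in Section 3

*Proof of Proposition 3.2.* By (3.1) and monotonicity, $M\le[\operatorname{sm}(Q_M)]_\lambda\le[\operatorname{sm}(Q_{M_+})]_\lambda$. The right side is nonnegative, so $M_+$ is a subsolution.

Let $u=[V^\star]_\lambda-L\in[0,\tau\Delta]$, and define

$$g(t)=\tau e^{-\Delta}(e^{t/\tau}-1),\qquad 0\le t\le\tau\Delta.$$

This function is increasing, convex and 1-Lipschitz, with $0\le g(t)\le\min\{t,\tau\}$. Put $F=L+g(u)$. Then $F\le[V^\star]_\lambda\le\lambda$ and $F_{H+1}=0$.

Fix $(h,s)$ and let $p=\pi[Q_L]$. Since $Q^\star=Q_L+\mathbb P_hu_{h+1}$,

$$y:=\operatorname{sm}(Q^\star)-\operatorname{sm}(Q_L)=\tau\ln\big\langle p,e^{\mathbb P_hu_{h+1}/\tau}\big\rangle\in[0,\tau\Delta].$$

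The form of $g$ and Jensen's inequality give

$$g(y)=\langle p,g(\mathbb P_hu_{h+1})\rangle\le\langle p,\mathbb P_hg(u_{h+1})\rangle.$$

Let $b=\operatorname{sm}(Q_L)-L\ge0$. Then $u\le b+y$, so $g(u)\le b+g(y)$. Hence

$$F\le\operatorname{sm}(Q_L)+\langle p,\mathbb P_hg(u_{h+1})\rangle.\tag{A.1}$$

Now let $d=\max_a|\hat Q(a)-Q_L(a)|$. By (3.1),

$$\langle\hat\pi,Q_L\rangle-\tau\mathrm{KL}(\hat\pi)\ge\operatorname{sm}(\hat Q)-d\ge\operatorname{sm}(Q_L)-2d.\tag{A.2}$$

Also $\hat\pi\ge e^{-2d/\tau}p\ge(1-2d/\tau)p$. Since $0\le g\le\tau$, replacing $p$ by $\hat\pi$ lowers the last term of (A.1) by at most $2d$. Adding (A.2) and taking expectations gives

$$\mathbb E\big(\langle\hat\pi,Q_F\rangle-\tau\mathrm{KL}(\hat\pi)\big)\ge F-4\delta.$$

As $F\le\lambda$, backward induction in (3.2) yields $M\ge F-4H\delta$. Finally, $t-g(t)$ is nondecreasing, so

$$[V^\star]_\lambda-F=u-g(u)\le\tau(\Delta-1+e^{-\Delta}).\qquad\square$$

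## B. Proof of Results in Section 4

### B.1. Proof of Theorem 4.1

**Accuracy.** Let $L^{(0)}=0$. For $j\ge1$, let $L^{(j)}=M_+$, with $M$ as in step 3 of $\mathrm{EstQ}_j$. We claim that $L^{(j)}$ is a subsolution with gap $\Delta_j$, and that $\mathrm{EstQ}_j$ estimates $Q_{L^{(j)}}$ with expected maximal error at most $\delta_j$.

The first claim implies the second. Indeed, $L^{(j)}$ and $Q_{L^{(j)}}$ then lie in $[0,\Lambda]$. For each action, sampling and scoring each contribute mean error at most $\delta_j/(2A)$, and we sum over the actions.

Given both claims for $j$, Proposition 3.2 shows that $L^{(j+1)}$ is a subsolution with gap

$$\Delta_j-1+e^{-\Delta_j}+\min\{1,\Delta_j\}^2/8.$$

For $\Delta_j\ge1$ this is at most $\Delta_j-\frac12$, because $e^{-1}+\frac18<\frac12$. For $\Delta_j\le\frac12$ it is at most $\frac58\Delta_j^2$. This completes the induction. The final error is at most $\tau\Delta_J+\delta_J\le\varepsilon$.

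**The policy.** Write $L=L^{(J)}$. We show by backward induction that

$$V^{\bar\pi}_h\ge\operatorname{sm}(Q_L)-2(H-h+1)\delta_J.$$

The induction hypothesis implies $V^{\bar\pi}_{h+1}\ge L_{h+1}-2(H-h)\delta_J$, which also holds for $h=H$. Since $0\le L\le\lambda$, every $\mu$ satisfies $\mathbb E_\mu L_{h+1}+\lambda D_{\rm TV}(\mu\|P^0_h)\ge\mathbb P_hL_{h+1}$. Thus $Q^{\bar\pi}_h\ge Q_L-2(H-h)\delta_J$.

Now $\bar\pi=\mathbb E\hat\pi$, so convexity of KL and (A.2) complete the step. It follows that $V^\star-V^{\bar\pi}\le\tau\Delta_J+2H\delta_J\le\varepsilon$.

**Cost.** To carry out step 3, consider the following chain on triples $(h,s,y)$, started at $y=0$. It calls $\mathrm{EstQ}_{j-1}(h,s)$, draws $a\sim\hat\pi$ and $s'\sim P^0_h(\cdot|s,a)$, and moves to

$$\big(h+1,\ s',\ y+r_h(s,a)-\tau\mathrm{KL}(\hat\pi)\big).$$

Because $\tau\mathrm{KL}(\hat\pi)=\langle\hat\pi,\hat Q\rangle-\operatorname{sm}(\hat Q)\in[0,\Lambda]$, we may restrict to $|y|\le(h-1)\Lambda$.

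Let stopping cost $y+\lambda$ when $h\le H$. At $h=H+1$, let stopping be forced and cost $y$. By backward induction, the least expected stopping cost is $y+M_h(s)$.

The map $t\mapsto(t+H\Lambda)/(3H\Lambda)$ sends the stopping costs to a function $z$ with values in $[0,1]$. To force the last stop, take running cost $c=z$ at $h=H+1$, followed by absorption, and $c=0$ earlier. Lemma C.1 then applies with $T=H+1$ and $\nu=\delta_j/(6AH\Lambda)$.

Consequently the worst-case cost $N_j$ of $\mathrm{EstQ}_j$ satisfies

$$N_j\le\big(2AHB/\min\{1,\Delta_j\}\big)^CN_{j-1},\qquad N_{-1}=1.$$

The schedule gives $J\le4k$. Repeated squaring gives

$$\prod_{j\le J}\min\{1,\Delta_j\}\ge\Delta_J^2\ge(\varepsilon/2\tau)^4.$$

Multiplying the factors proves the bound. $\square$

### B.2. Proof of Corollary 4.2

Apply Theorem 4.1 with temperature $\tau=\varepsilon/(2\kappa)$ and accuracy $\tau/4$. Let $K^\pi_h(s)\ge0$ be the expected remaining sum of KL terms of $\pi$ under $P^0$.

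For $t\ge0$ we have $[v-t]_\lambda\ge[v]_\lambda-t$. Backward induction with (3.1) therefore gives $V^\star\ge V^{\pi,\lambda}-\tau K^\pi$. Hence

$$V_1^{\bar\pi,\lambda}(s)\ge V_1^{\bar\pi}(s)\ge V_1^\star(s)-\tau/4\ge V_1^{\pi,\lambda}(s)-\varepsilon.\qquad\square$$

### B.3. Proof of Theorem 4.3

Measure rewards and values in units of $\tau$. The temperature becomes $1$ and the threshold becomes $\lambda/\tau$. Rewards in $[0,1]$ in these units are admissible, since $\tau\le1$.

The actions are $\pm1$. A state is either the fail state or an entire history. All instances share the same transitions, so only the rewards carry information.

Let $n=\lfloor\sqrt H\rfloor$, let $\chi(S)$ be the projection of $S/\sqrt n$ onto $[-1,1]$, and let $p(S)=\frac12+\frac14\chi(S)$. For a sum $Z$ of $n$ independent uniform signs, put $\psi(g)=\ln\mathbb E\cosh(g\chi(Z)/4)$. Then

$$g^2/256\le\psi(g)\le g^2/32\qquad(0\le g\le1).\tag{B.1}$$

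The upper bound follows from $\ln\cosh x\le x^2/2$. For the lower bound, $\min\{y^2,1\}\ge y^2-y^4/4$ and $\mathbb EZ^4\le3n^2$ give $\mathbb E\chi(Z)^2\ge\frac14$. Thus $\psi(g)\ge\ln(1+g^2/128)$.

Set $g_0=1$, $m_j=\lceil1/(2\psi(g_j))\rceil$ and $g_{j+1}=m_j\psi(g_j)$. By (B.1), $m_j\le512$ and $g_{j+1}\in[\frac12,\frac{17}{32}]$.

**Hard instances.** A *block* is a fixed sequence of steps. Each history at which it starts is an *occurrence* of the block and has a hidden type $b\in\{0,1\}$. Rewards are zero unless stated. Let $K$ be a large integer.

- $E_0$ is one step with reward $b$.
- $\mathrm{Wrap}(E)$ consists of $n$ rounds, one selection step, and then $E$.
  - In a round at history $u$, the agent picks $a$ and the environment draws a uniform sign $\omega$. The history has an independent uniform hidden sign $\xi_u$. A hidden sum $S$, initially zero, increases by $a\xi_u$ if $b=1$ and by $\omega\xi_u$ if $b=0$.
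  - The selection step has $K$ equally likely successors. They are occurrences of $E$ whose types are independent, each equal to $1$ with probability $p(S)$.
- $E_{j+1}$ consists of $m_j$ repetitions of a toll followed by $\mathrm{Wrap}(E_j)$. All these occurrences of $\mathrm{Wrap}(E_j)$ inherit the type $b$ and use independent hidden randomness. At a toll, action $+1$ pays $\ln2-g_j/2$ and continues. Action $-1$ leads to the fail state.
- $F_0$ is $E_{\ell_1}$, then $10\ell_1$ steps of reward $1$, then the fail state. Finally, $F_{j+1}=\mathrm{Wrap}(F_j)$.

Outside rounds and tolls, the action has no effect and is not recorded. The instance is one occurrence of $F_{\ell_2}$, with all hidden variables drawn in advance. Put $\ell=\ell_1+\ell_2$.

**Step 1: the two root types have different values.** Consider first a limit model with no clip, in which each selection step leads to type $1$ with probability exactly $p(S)$.

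Suppose that entering $E$ is worth $v$ for type $0$ and $v+g$ for type $1$. Then entering $\mathrm{Wrap}(E)$ is worth

$$v+g/2+b\,\psi(g),\tag{B.2}$$

whatever the hidden signs. If $b=0$, the two actions have equal value and each round averages over the increment, which gives $v+g\,\mathbb Ep(Z)$. If $b=1$, the draw $\omega$ does not affect the value and each round takes a log-mean-exponential, which gives $v+\ln\mathbb Ee^{gp(Z)}$. Both equal (B.2) by the symmetry of $Z$. All values during the rounds and the selection step lie between $v$ and $v+g$.

A toll maps a continuation value $v$ to $\ln(e^{v-g_j/2}+\frac12)$. Replace this map for the moment by $v-g_j/2$. By induction and (B.2), $E_j$ then adds exactly $bg_j$ to its continuation value. Every value inside $E_j$ exceeds that continuation by an amount in $[0,j+1]$, because the repetitions remaining at each level contribute between $0$ and $1$.

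In particular, every toll in $F_0$ has value at least $10\ell_1$. At these values the true toll map exceeds its replacement by at most $e^{-10\ell_1}$. A path meets at most $1024^{\ell_1}$ tolls, and none if $\ell_1=0$. All backups are monotone and nonexpansive, so restoring the true tolls raises each value by at most $e^{-3}$.

Thus the limit values of the two types of $F_0$ differ by an amount in $[\frac14,1]$. All limit values are at most $\max\{1,13\ell_1\}$. By (B.1) and (B.2), the limit values of the two types of $F_{\ell_2}$ differ by at least $256\cdot2^{-10\cdot2^{\ell_2}}$. We impose

$$\ell_1\le\frac{\lambda}{13\tau},\qquad\ell_2\le\log_2\frac{\log_2(\tau/\varepsilon)}{10}.\tag{B.3}$$

The limit values then also solve the clipped recursion, and the two root values differ by at least $256\varepsilon/\tau$.

For fixed $H$, the number of selection states is polynomial in $K$. By Hoeffding's inequality and a union bound, the type frequencies at all of them converge to their targets, uniformly in probability, as $K\to\infty$. By nonexpansiveness we may fix $K$ so that, for either root type, the true root value is within $\varepsilon/\tau$ of its limit with probability at least $0.99$.

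Markov's inequality now shows that an estimator as in the theorem identifies the root type with probability at least $0.98$.

**Step 2: few queries reveal little.** Fix a budget $q\ge2$. For a set $\mathcal Q$ of at most $q$ queries inside an occurrence of type $b$, let $P_b(y)$ be the probability of the answer vector $y$. Call the block *$\alpha$-hiding* if, for all such $\mathcal Q$ and $y$,

$$|P_1(y)-P_0(y)|\le\alpha|\mathcal Q|\,\big(P_1(y)+P_0(y)\big).$$

The block $E_0$ is $1$-hiding.

Repetition preserves the property. Indeed, $P_b$ factors over the independent occurrences, the ratio $|P_1-P_0|/(P_1+P_0)$ equals $\tanh(\frac12|\ln(P_1/P_0)|)$, and $\tanh$ is subadditive on $[0,\infty]$. Steps with known rewards change nothing.

We claim that if $E$ is $\alpha$-hiding, then $\mathrm{Wrap}(E)$ is $(\alpha\log_2q/\sqrt n)$-hiding. Index by $i$ the occurrences of $E$ that contain queries. Let $\mathcal Q_i$ be their query sets, $P^i_b$ the probabilities of their answers, and $S_i$ the sums leading to them.

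We may assume that $P^i_1+P^i_0>0$ for all $i$, since otherwise $P_0=P_1=0$. Put $\kappa_i=(P^i_1-P^i_0)/(P^i_1+P^i_0)$, so that $|\kappa_i|\le\alpha|\mathcal Q_i|$. Then

$$P_b(y)=\Big(\prod_i\frac{P_1^i+P_0^i}{2}\Big)\ \mathbb E_b\prod_i\Big(1+\frac{\kappa_i\chi(S_i)}2\Big),\tag{B.4}$$

where the expectation is over the signs of the rounds.

We couple the two types by a heavy-path decomposition (Sleator & Tarjan, 1983). At each round history $u$, let $(a_u,\omega_u)$ be a child with the most queries of $\mathcal Q$ beneath it. If type $1$ uses the sign $\xi_u$, let type $0$ use $a_u\omega_u\xi_u$. These signs are again independent and uniform, and the two increments agree on the chosen child.

Moving to any other child at least halves the number of queries beneath. The path to occurrence $i$ therefore makes at most $\log_2q$ such moves, and the two coupled values of $S_i$ differ by at most $2\log_2q$.

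Every factor inside the expectation in (B.4) is at least $\frac12$. Its logarithm thus changes by at most $2|\kappa_i|\log_2q/\sqrt n$. This holds for every choice of signs, so

$$|\ln(P_1(y)/P_0(y))|\le2\alpha|\mathcal Q|\log_2q/\sqrt n.$$

The claim follows from $\tanh x\le x$.

The whole instance is therefore $\alpha$-hiding with $\alpha=(\log_2q/\sqrt n)^\ell$. Each leaf of a deterministic adaptive algorithm with at most $q$ queries specifies one pair $(\mathcal Q,y)$. Summing over the leaves bounds the TV distance between its two transcript laws by $\alpha q$. Averaging over the random seed gives the same bound for randomized algorithms.

**Step 3: parameters.** Choose nonnegative integers $\ell_1,\ell_2$ with the largest sum allowed by (B.3) and by $\ell\le(\log_2H)/30$. Since $\varepsilon\le2^{-20}\tau$ and $B\le2\lambda/\tau$, for large $H$ we have $\ell\ge1$ and $\ell=\Omega(\min\{k,\log H\})$.

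The length $h_j$ of $E_j$ satisfies $h_{j+1}\le512(h_j+n+2)$, so $h_j\le512^j(2n+5)$. The instance has length at most

$$H^{0.3}(2n+5)+10\ell+\ell(n+1)\le H$$

for large $H$. Any remaining steps are spent in the fail state.

Take $q=H^{\ell/8}$. For large $H$ we have $\log_2q/\sqrt n\le H^{-1/5}$, and hence $\alpha q\le H^{-3/40}<\frac12$. By Step 1, $q$ queries cannot suffice. $\square$

## C. Auxiliary Lemmas

The notation in this appendix is local to it. All functions are bounded and measurable.

**Lemma C.1** (Stopping estimator). *Let $P$ be a Markov kernel with an absorbing state $\partial$ that is reached within $T\ge1$ steps from every state. Let $c,z$ take values in $[0,1]$. Define $W(\partial)=0$ and $W=\min\{z,c+PW\}$ elsewhere. For every $x$ and $\nu\in(0,1)$, one can estimate $W(x)$ to mean error $\nu$ with at most $CT\nu^{-C}$ operations. A draw from $P$ and an evaluation of $c$ or $z$ each count as one operation.*

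The proof raises a lower bound toward $W$, shrinking the error by a factor $7/8$ each time. It discards most stopping opportunities, so that the cost bound grows by only a constant factor per step.

### C.1. Certificates and Clocks

Set $z(\partial)=0$ and $c(\partial)=1$, so that $W=\min\{z,c+PW\}$ holds everywhere. Write $Df=f-Pf$. Then $DW\le c$, with equality wherever $W<z$.

For $q\ge0$ with $q(\partial)>0$, the operator $D+q$ has the positive inverse

$$G_qf=\sum_{t\ge0}\Big(\frac1{1+q}P\Big)^t\frac f{1+q}.$$

The series converges because the chain is absorbed within $T$ steps. We use three immediate facts:

$$(D+q)g\le f\ \Rightarrow\ g\le G_qf,\qquad G_qq=1,\qquad G_qf=G_{q+b}f+G_q(b\,G_{q+b}f).\tag{C.1}$$

For $f,b\ge0$, each term on the right of the last identity is at most $G_qf$.

A *certificate* is a pair $(Y,\Delta)$ with $DY\le c$ and $0\le W-Y\le\Delta$. Its *residual rate* is $\mu=2(c-DY)/\Delta$, which is positive at $\partial$. For $f\ge0$, define $\|f\|_Y=\sup_xG_\mu f(x)$.

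**Lemma C.2.** *If $(Y,\Delta)$ and $(Y',\Delta')$ are certificates with $\Delta'\le\Delta$, then $\|f\|_{Y'}\le6\|f\|_Y$.*

*Proof.* Let $\Phi=G_\mu f$ and $N=\sup\Phi$. Then $f\le D\Phi+N\mu$. Also $\mu\le\mu'+\frac2\Delta D(Y'-Y)$ and $|Y'-Y|\le\Delta$. The function $g=\Phi+\frac{2N}\Delta(Y'-Y)+3N$ therefore lies in $[N,6N]$ and satisfies $(D+\mu')g\ge f$. Hence $G_{\mu'}f\le6N$. $\square$

A *clock* consists of a known intensity $I>0$ and a randomized test that, given $x$, either rings or stays silent. Each run uses fresh randomness and costs at least one operation. The *rate* of the clock is $q(x)=I\Pr(\text{ring})$. Its *load* is $w_q(x)=I\,\mathbb E(\text{cost})\ge q(x)$. We name a clock by its rate and use three constructions.

- Scaling $I$ scales both the rate and the load.
- Two clocks merge by adding their intensities and choosing a test in proportion to them. Rates add, and loads add up to a constant factor.
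- Following each ring by a second test multiplies the rate by the probability of passing. The load grows by the old rate times the expected cost of that test.

A *race* between clocks $q_1,q_2$ starts at $x$. It repeatedly chooses among moving by $P$, running test 1 and running test 2, with probabilities proportional to $1,I_1,I_2$. It ends at the first ring. If $q=q_1+q_2$ is positive at $\partial$, then

$$\Pr(q_1\text{ wins})=G_qq_1(x),\qquad\mathbb E(\text{cost})\le C\,G_q(1+w_{q_1}+w_{q_2})(x).\tag{C.2}$$

To see this, put $\bar I=1+I_1+I_2$. A round without a ring has kernel $R=\mathrm{Id}-(D+q)/\bar I$. For $f\ge0$, the sum $\sum_tR^tf/\bar I$ is the minimal nonnegative solution of $(D+q)g=f$. It is at most $G_qf$, hence bounded, hence equal to $G_qf$. Summing the winning probability and the expected cost over the rounds gives (C.2).

A certificate has *cost* $N\ge1$ if both of the following hold.

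1. There is a clock of rate $\mu$ with $\|1+w_\mu\|_Y\le N$.
2. For every $x$ and $\sigma\in(0,\Delta]$, the value $Y(x)$ can be estimated to mean error $\sigma$ at expected cost at most $N(\Delta/\sigma)^2$.

The certificate $(0,1)$ has cost $N_0=CT$. Its rate is $\mu=2c$, which has a clock of constant load. If $t(x)$ is the expected absorption time, then $(D+\mu)(t+\frac12)\ge1$, so $G_\mu1\le T+\frac12$.

A clock $\beta$ has *loss* $\eta$ if, for every $F$,

$$DF+\beta(F-z)_+\le c\quad\Rightarrow\quad F\le W+\eta.\tag{C.3}$$

Informally, being allowed to stop only when $\beta$ rings costs at most $\eta$.

A constant rate $\beta_0$ has loss $2/\beta_0$. Indeed, put $a=\beta_0\mathbf 1\{W=z\}$. The premise of (C.3) gives $(D+a)(F-W)\le c-DW\le2a/\beta_0$, and (C.1) applies.

### C.2. Improvement and Thinning

In the next two lemmas, $(Y,\Delta)$ is a certificate of cost $N$. The clock $\beta$ satisfies $\|\beta\|_Y\le d$ and $\|w_\beta\|_Y\le M$, where $d\ge1$. We write $\bar z=z-Y\ge0$.

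**Lemma C.3** (Improvement). *If $\beta$ has loss $\Delta/20$, there is a certificate $(Y',7\Delta/8)$ of cost $Cd^4(M+N)$.*

*Proof.* Put $\theta=\Delta/2$ and $\sigma=\Delta/(20d)$. Let $\hat z$ estimate $\bar z$ to mean error $\sigma$. Define

$$a=\Pr(\hat z\le\theta),\quad b=\beta a,\quad u=G_{\mu+b}\mu\in[0,1],\quad F=Y+\theta u,\quad Y'=F-\Delta/10.$$

Since $c-DY=\theta\mu$ and $Du=\mu-(\mu+b)u$,

$$c-DY'=c-DF=\theta(\mu+b)u\ge0.\tag{C.4}$$

Markov's inequality gives $\theta(1-a)\le\bar z+\sigma$. Hence $F-\sigma-z\le\theta(u-1+a)\le\theta ua$. By (C.4), $F-\sigma$ satisfies the premise of (C.3). Thus $F\le W+\Delta/10$, which means $Y'\le W$.

For the other direction, let $e=W-Y$. We have $De\le\theta\mu$, $e\le\Delta$, $e\le\bar z$ and $a(\bar z-\theta)_+\le\sigma$. Therefore

$$(D+\mu+b)e\le\theta(\mu+b)+\Delta\mu+\sigma\beta.$$

By (C.1), $e\le\theta+\Delta u+\Delta/20$. Averaging this with $e\le\Delta$ gives $e-\theta u\le31\Delta/40$. So $W-Y'\le7\Delta/8$.

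It remains to bound the cost. A clock of rate $b$ follows each ring of $\beta$ by the test $\hat z\le\theta$. Thus $w=1+w_\mu+w_b$ satisfies $\|w\|_Y\le C(M+d^3N)$. A race between $\mu$ and $b$ produces a Bernoulli variable of mean $u(x)$ at expected cost at most $C\|w\|_Y$.

By (C.4), the new residual rate is $\frac87(\mu+b)u$. To realize it, merge the two clocks, scale the intensity, and follow each ring by a fresh race. The load is at most $C(w+(\mu+b)\|w\|_Y)$. Since $\|\mu+b\|_Y\le1+d$, Lemma C.2 gives condition 1.

For condition 2 at accuracy $\sigma'$, estimate $Y$ to mean error $\sigma'/2$ and estimate $u$ from $\lceil(\Delta/\sigma')^2\rceil$ races. $\square$

**Lemma C.4** (Thinning). *Suppose $\beta$ has loss $\eta\le\Delta/4$, and let $n\ge12$ be an integer. There is a clock $\beta'$ with loss $\eta+6\Delta/n$ and*

$$\|\beta'\|_Y\le3n^2,\qquad\|w_{\beta'}\|_Y\le Cn^4(M+d^3N).$$

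*If $Y=0$, no bound on $\|\beta\|_Y$ is needed, and the conclusion holds with $d=1$.*

*Proof.* Put $\delta=\Delta/n$. When $\beta$ rings, compute an estimate $\hat z$ of $\bar z$ with mean error $\sigma=\delta/d$. If $Y=0$, use $\hat z=z$ and $\sigma=0$. Give the ring the label $J=\min\{2n,\lceil\hat z_+/\delta\rceil\}$, and let $\beta_j$ be the rate of rings with label $j$.

After a ring with label $j$, run $n$ independent races between $\mu$ and $\beta_j$ from the current state. Keep the ring if $\mu$ wins at least once. With

$$h_j=G_{\mu+\beta_j}\mu,\qquad\rho_j=(1-h_j)^n,\qquad\beta'_j=\beta_j(1-\rho_j),$$

the new clock has rate $\beta'=\sum_j\beta'_j$.

*Rate and load.* We have $\beta'_j\le n\beta_jh_j$, and (C.1) gives $G_\mu(\beta_jh_j)\le1$. Hence $\|\beta'\|_Y\le n(2n+1)\le3n^2$.

Let $w$ be the sum of $1$, $w_\mu$ and the load of the labelled clock. Then $\|w\|_Y\le C(M+n^2d^3N)$. By (C.2),

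$$w_{\beta'}\le C\Big(w+n\sum_j\beta_jG_{\mu+\beta_j}w\Big).$$

By (C.1), each summand has norm at most $\|w\|_Y$. This proves the load bound.

*Loss.* Let $h'_j=G_{\mu+\beta'_j}\mu$. Since $\rho_j(1+nh_j)\le1$,

$$(D+\mu+\beta'_j)(h'_j-h_j)=\beta_j\rho_jh_j\le\beta'_j/n.$$

Thus $h'_j\le h_j+1/n$, and so $\rho_jh'_j\le1/n$.

Suppose that $DF+\beta'(F-z)_+\le c$ but $\sup(F-W)>\eta+6\delta$. The functions satisfying the first inequality form a convex set that contains $W$. Since $\eta+6\delta<\Delta$, we may move $F$ toward $W$ and assume

$$\eta+6\delta<\sup(F-W)\le\Delta.$$

Then $f=F-Y\le2\Delta$. A label $j<2n$ implies $\hat z\le j\delta$, so $\beta'_j(\bar z-j\delta)_+\le\sigma\beta$. Together with $Df+\beta'_j(f-\bar z)\le\Delta\mu/2$, this yields

$$(D+\mu+\beta'_j)f\le3\Delta\mu+j\delta\beta'_j+\sigma\beta.$$

Hence $f\le3\Delta h'_j+j\delta+\delta$. The same bound holds for $j=2n$, because $f\le2\Delta$. Consequently, for every $j$,

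$$(F-z)_+\le3\Delta h'_j+(j\delta-\bar z)_++\delta.$$

Multiply by $\beta_j\rho_j$ and sum over $j$. Since $\mathbb E(J\delta-\bar z)_+\le\delta+\sigma\le2\delta$, we obtain $(\beta-\beta')(F-z)_+\le6\delta\beta$. It follows that

$$\beta(F-6\delta-z)_+\le\beta'(F-z)_+.$$

So $F-6\delta$ satisfies the premise of (C.3) for $\beta$. Thus $F\le W+\eta+6\delta$, a contradiction. $\square$

### C.3. Proof of Lemma C.1

We build certificates $(Y_t,\Delta_t)$ with $\Delta_t=(7/8)^t$ and costs $N_t$, starting from $Y_0=0$. Suppose they exist up to index $t$. For $0\le m\le\bar m=\lceil\log_2(t+1)\rceil$, set

$$i_m=\max\{0,t+1-2^m\},\qquad R_m=2^{2^m},\qquad n_m=240R_m^2.$$

Then $i_0=t$, $i_{\bar m}=0$ and $\Delta_{i_m}\le R_m\Delta_t$.

Start from the constant clock of rate $80/\Delta_t$, which has loss $\Delta_t/40$. For $m=\bar m,\dots,0$, thin the current clock by Lemma C.4, using the certificate $Y_{i_m}$ and $n=n_m$. Stage $m$ adds at most $\Delta_t/(40R_m)$ to the loss. Since $\sum_m1/R_m<1$, the loss never exceeds $\Delta_t/20$.

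Let $M_m$ be the load bound after stage $m$, in the norm of $Y_{i_m}$. The first stage uses $Y_0=0$, and its input load has norm at most $CR_{\bar m}N_0$. At a later stage $m$, Lemma C.2 lets us take $M=6M_{m+1}$ and $d=18n_{m+1}^2\le CR_m^8$. As $R_m\ge2$, there is an absolute constant $a$ such that

$$M_m\le R_m^a\,(M_{m+1}+N_{i_m}),\qquad M_{\bar m+1}=0.$$

Because $R_0\cdots R_m\le R_m^2$, unrolling gives $M_0\le\sum_mR_m^{2a}N_{i_m}$.

The final clock satisfies $\|\beta\|_{Y_t}\le3n_0^2$, an absolute constant. Lemma C.3 now gives $Y_{t+1}$, with

$$N_{t+1}\le\sum_{m=0}^{\bar m}\Gamma^{2^m}N_{i_m}$$

for an absolute constant $\Gamma\ge1$. We have $2(t+1-i_m)\ge2^m$ for every $m$, and $\sum_m2^{-2^m}<1$. Induction therefore gives $N_t\le N_0(2\Gamma)^{2t}$.

Take the first $t$ with $\Delta_t\le\nu/4$, so that $N_t\le CT\nu^{-C}$. Estimate $Y_t(x)$ to mean error $\Delta_t$ and project onto $[0,1]$. This estimates $W(x)$ to mean error $\nu/2$ at expected cost at most $CN_t$.

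Finally, abort and output $0$ if the cost exceeds $2/\nu$ times that bound. By Markov's inequality, this adds at most $\nu/2$ to the mean error, and the cost bound now holds surely. $\square$
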